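# THE MEMORY THRESHOLD FOR DECOMPOSITION BY PRODUCT IN MULTIMODE NETWORK ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much central memory is needed to solve a multimode multiproduct assignment problem in few cycles when the products are treated one at a time. Consider a network with $n_E$ links and transfers and $n_M$ modes, a fixed number of products (at least two), affine separable costs, and a small relative error $\varepsilon$. For $n_M$ large and $\varepsilon\ge n_M^{-1/4}$, the threshold is $n_En_M$ bits, up to factors polynomial in $1/\varepsilon$ and in the word length. Above it, two major cycles suffice. Below it, every method needs $\Omega(1/\sqrt{\varepsilon\ln(1/\varepsilon)})$ major cycles to compute the product flows, even with randomization and unlimited computation on each product. That number is nearly attained with $O(n_E)$ words. The two-cycle algorithm extends to separable convex congestion costs of bounded elasticity.

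Key words: multicommodity flows, Gauss-Seidel method, mode subsets, memory lower bounds, sparsification.

## RÉSUMÉ

Nous étudions la mémoire centrale qu'exige la décomposition par produit sur un réseau de $n_E$ arcs et transferts et de $n_M$ modes. Pour un nombre fixé de produits (au moins deux), des coûts affines séparables, $n_M$ grand et une petite erreur relative $\varepsilon\ge n_M^{-1/4}$, le seuil est de $n_En_M$ bits, à des facteurs polynomiaux près en $1/\varepsilon$ et en la longueur des mots. Au-dessus, deux cycles majeurs suffisent. En dessous, il en faut $\Omega(1/\sqrt{\varepsilon\ln(1/\varepsilon)})$.

## 1.0 Introduction

A national freight model assigns several products to one network, and the demand for each product is divided among subsets of modes. Guélat, Florian and Crainic (1987) solve such a model by a Gauss-Seidel version of the linear approximation method, their Algorithm A. A minor cycle updates one product, and a major cycle visits all the products. One reason they give for this decomposition is economy of central memory. When congestion depends on total flow, a single vector of total flows is all that must pass from one product to the next. For affine costs, the method reaches an error $\varepsilon$ in $O(1/\varepsilon)$ major cycles on a given instance (Beck, Pauwels and Sabach, 2015).

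This paper asks how far any method organized in that way can reduce the number of cycles, and how much memory it needs to do so.

Related questions have been studied in distributed optimization. Tsitsiklis and Luo (1987) gave a lower bound on the number of bits exchanged, of the order of one vector. The closest earlier work is that of Arjevani and Shamir (2015). They prove that $\Omega(\varepsilon^{-1/2})$ rounds are needed by methods whose iterates satisfy a linear span condition. Without that condition they treat a single round, for which they obtain a bound quadratic in the dimension.

A second group of results concerns passes over a data stream. Assadi, Karpov and Zhang (2019) treat linear programs of fixed dimension. Assadi, Chen and Khanna (2019) obtain polynomial bounds on the number of passes for exact weighted cuts. For $(1-\varepsilon)$-approximate matching in nearly linear memory, $\Omega(\log(1/\varepsilon))$ passes are necessary. This was shown conditionally by Assadi and Sundaresan (2023) and unconditionally by Liu, Naidu, Nguyen and Sundaresan (2026).

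These results do not settle the assignment problem. Here the network is known in advance, the error is relative to the total cost, and the memory may hold the entire network many times over. We show that the deciding quantity is the size of the network multiplied by the number of modes. For affine separable costs, a fixed number $n_p\ge2$ of products, and data bounded by $\Lambda$, the results are as follows.

| Central memory (bits) | Major cycles | Result |
|---|---|---|
| $O(\varepsilon^{-4}n_E(n_M+\log\Lambda)\log\Lambda)$ | 2 suffice | Theorem 1 |
| $O(n_E\log\Lambda)$ | $O(\varepsilon^{-1/2})$ suffice | Theorem 2 |
| at most $c\,\varepsilon^{4}n_En_M/\ln^4n_M$ | $c/\sqrt{\varepsilon\ln(1/\varepsilon)}$ are necessary | Theorem 3 |

The last line assumes that $n_M$ is large, $n_M\le n_E$, and $n_M^{-1/4}\le\varepsilon\le1/2$.

Theorems 1 and 3 are the contribution. Theorem 2 adapts a known accelerated method, and shows that the cycle count of Theorem 3 is nearly exact.

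Several ideas are borrowed. Theorem 1 uses sensitivity sampling (Langberg and Schulman, 2010). Theorem 3 uses the chain function of Nesterov (2004), divided between two parties as by Arjevani and Shamir, and the pointer chasing argument of Nisan and Wigderson (1993). Networks that realize arbitrary permutations also appear in Assadi and Sundaresan. The main new step in the lower bound is to run many independent chains through the same congested links, so that the hidden information far exceeds the size of the network.

The model is stated first, and the two algorithms follow. We then construct the difficult network and analyze what a method can learn about it in each cycle.

## 2.0 The Model and the Decomposition Schemes

Each link of the network has one mode, and a transfer is a permitted pair of consecutive links. Let $E$ be the set of links and transfers, of cardinality $n_E$.

The demand for product $p$ is given by origin/destination matrices attached to subsets of modes. We list their nonzero entries and call them *shipments*. A shipment $\kappa$ thus has an origin, a destination, a mode subset and a demand $g_\kappa$. Its feasible set $\Omega_\kappa\subset\mathbb R_+^E$, assumed nonempty, is obtained by distributing $g_\kappa$ over the permitted paths, none of which repeats a link. The feasible set of product $p$ is the sum $\Omega^p=\sum_\kappa\Omega_\kappa$ over its shipments.

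Write $\bar v=\sum_pv^p$ for the total flow. The average cost of product $p$ on $e\in E$ is $b_e^p+s_e(\bar v_e)$, where both terms are nonnegative. With $f_e(x)=xs_e(x)$, the problem is

$$\text{Min } F(v)=\sum_pb^p\cdot v^p+\sum_{e\in E}f_e(\bar v_e),\qquad v^p\in\Omega^p. \qquad [P]$$

Its optimal value is $F^*$. We assume that each $f_e$ is convex and differentiable and that, for some $r\ge1$,

$$xf_e'(x)\le rf_e(x),\quad\text{so that}\quad f_e(tx)\le t^rf_e(x)\ \text{ for } t\ge1. \qquad [1]$$

The functions $s_e(x)=\sum_i\alpha_i(\beta_i+x)^{z(i)}$ of Guélat et al., evaluated at the total flow, satisfy [1] with $r=1+\max z(i)$. The costs are *affine* when $s_e(x)=\alpha_ex$, and then $r=2$.

The demands, the $b_e^p$ and, in the affine case, the $\alpha_e$ are integers. The integer $\Lambda\ge2$ bounds these numbers, the total demand, $n_E$, $n_p$ and $1/\varepsilon$. Throughout, $0<\varepsilon\le1/2$.

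A *scheme with memory $S$* operates as follows.

- The network, the functions $s_e$, and $n_p,\varepsilon,\Lambda$ are known at no charge.
- Each product has a file of unlimited size, which initially contains $b^p$ and its shipments. The central memory has $S$ bits and is initially blank.
- A minor cycle for product $p$ rewrites file $p$ and the central memory. The new contents are arbitrary functions of the old ones, of the cycle number, and of a random string independent of the data.
- A major cycle consists of the minor cycles for $p=1,\dots,n_p$. After a prescribed positive number of major cycles, file $p$ must contain a flow $v^p\in\Omega^p$.

The scheme has *accuracy $\varepsilon$* if, for all data, $F(v)\le(1+\varepsilon)F^*$ with probability at least $2/3$. Only the information carried between minor cycles is charged. Time and workspace within a minor cycle are free.

## 3.0 A Two-Cycle Algorithm

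We replace each product by a short list of its own shipments with increased demands. The list must be valid whatever the other products do.

Put $\gamma=\varepsilon/(12n_pr)$ and $\delta=\gamma^r/r$. Fix a product $p$ and write $b=b^p$. Let $x=\sum_\kappa x^\kappa$, with $x^\kappa\in\Omega_\kappa$, be an optimal flow when this product is alone on the network, and let $\Phi_p$ be its cost. Each $f_e$ is convex and vanishes at zero, so it is superadditive. Therefore

$$\sum_p\Phi_p\le F^*. \qquad [2]$$

Define

$$c_e^0=f_e'(x_e/\gamma),\qquad t_\kappa=(b+c^0)\cdot x^\kappa,\qquad B=\sum_\kappa t_\kappa.$$

By [1], $c^0_ex_e\le r\gamma^{1-r}f_e(x_e)$. Hence $\delta B\le\gamma\Phi_p$.

For prices $c\in\mathbb R_+^E$, let $\sigma_\kappa(c)=\min\{(b+c)\cdot y: y\in\Omega_\kappa\}$ and $\sigma=\sum_\kappa\sigma_\kappa$. Given weights $\omega_\kappa\ge0$, let $\tilde\sigma=\sum_\kappa\omega_\kappa\sigma_\kappa$ and $\tilde\Omega^p=\sum_\kappa\omega_\kappa\Omega_\kappa$.

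**Lemma 1:** There are integer weights $0\le\omega_\kappa\le\Lambda$, of which $O(n_E\delta^{-2}\ln(\Lambda/\delta))$ are nonzero, such that

$$|\tilde\sigma(c)-\sigma(c)|\le\gamma\Phi_p+2(c-c^0)_+\cdot x\qquad\text{for all }c\ge0. \qquad [3]$$

**Proof:** Let $\tau_\kappa(c)=\min\{\sigma_\kappa(c),t_\kappa\}$. Since $x^\kappa\in\Omega_\kappa$,

$$0\le\sigma_\kappa(c)-\tau_\kappa(c)\le(c-c^0)_+\cdot x^\kappa.$$

It is therefore enough to obtain

$$\sum_\kappa\omega_\kappa x^\kappa\le2x,\qquad\Big|\sum_\kappa(\omega_\kappa-1)\tau_\kappa(c)\Big|\le\delta B\quad\text{for all }c\ge0. \qquad [4]$$

The second condition is trivial if $B=0$. Let $N=c_0n_E\delta^{-2}\ln(\Lambda/\delta)$, where $c_0$ is a large constant. With the convention $0/0=0$, put

$$a_\kappa=\min\Big\{1,\ \max\Big(\frac1\Lambda,\ \frac{Nt_\kappa}{B},\ \frac N{n_E}\sum_e\frac{x_e^\kappa}{x_e}\Big)\Big\},\qquad k_\kappa=\lfloor1/a_\kappa\rfloor.$$

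Independently for each $\kappa$, set $\omega_\kappa=k_\kappa$ with probability $1/k_\kappa$, and $\omega_\kappa=0$ otherwise. There are at most $\Lambda$ shipments, so the expected number retained is at most $2\sum a_\kappa\le6N$. With probability at least $2/3$, at most $18N$ are retained.

A weight with $k_\kappa=1$ is not random. For the others, $k_\kappa t_\kappa\le B/N$ and $k_\kappa x_e^\kappa\le n_Ex_e/N$. Bernstein's inequality then gives two estimates:

- For a given $e$, the first condition of [4] fails with probability at most $2\exp(-N/(3n_E))$.
- For a given $c$, the absolute value in [4] exceeds $\delta B/2$ with probability at most $2\exp(-\delta^2N/12)$.

Replacing each $c_e$ by $\min(c_e,B)$ changes no $\tau_\kappa$. Indeed, sending $g_\kappa\ge1$ through an element of price $B$ already costs at least $t_\kappa$. Moreover, changing every coordinate of $c$ by at most $h$ changes the second sum in [4] by at most $\Lambda^3h$.

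Thus we need only check a grid of mesh $\delta B/(2\Lambda^3)$ in $[0,B]^E$. It has at most $(2\Lambda^3/\delta+2)^{n_E}$ points. For $c_0$ large, the probabilities of failure over all $e$ and all grid points total less than $1/3$. ∎

**Lemma 2:** For every $\tilde v^p\in\tilde\Omega^p$ there is a $v^p\in\Omega^p$ with the following property. Whatever the nonnegative flows of the other products, replacing $\tilde v^p$ by $v^p$ gives

$$F_{\rm new}\le(1-2\gamma)^{-r}F_{\rm old}+\gamma\Phi_p.$$

The same holds with $\Omega^p$ and $\tilde\Omega^p$ interchanged.

**Proof:** Consider the linear program

$$\text{Min } b\cdot v^p+c^0\cdot\xi,\quad\text{subject to } v^p\in\Omega^p,\ \ 0\le\xi\le2x,\ \ v^p\le\tilde v^p+\xi. \qquad [5]$$

Attach multipliers $c\ge0$ to the last constraint. The dual function is

$$\sigma(c)-c\cdot\tilde v^p-2(c-c^0)_+\cdot x.$$

By [3] and the inequality $\tilde\sigma(c)\le(b+c)\cdot\tilde v^p$, it never exceeds $b\cdot\tilde v^p+\gamma\Phi_p$. By duality, [5] is feasible and its optimal value satisfies the same bound. Take an optimal pair $(v^p,\xi)$.

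Let $y$ be the old total flow. The new one is at most $y+\xi$, and each $f_e$ is nondecreasing. There are two cases for each $e$.

- If $y_e+\xi_e\le x_e/\gamma$, convexity gives $f_e(y_e+\xi_e)\le f_e(y_e)+c_e^0\xi_e$.
- Otherwise $\xi_e\le2x_e\le2\gamma(y_e+\xi_e)$, and [1] gives $f_e(y_e+\xi_e)\le(1-2\gamma)^{-r}f_e(y_e)$.

Summing over $e$ and adding the linear costs proves the inequality. The interchanged statement follows because [3] is symmetric. ∎

**Algorithm B**

*Step 1 - First major cycle.* For each $p$, find the weights of Lemma 1. Append to the central memory the vector $b^p$ and the retained shipments, with demands $\omega_\kappa g_\kappa$.

*Step 2 - Second major cycle.* For each $p$, compute an optimal solution $\tilde v$ of the problem held in memory, using the same selection rule each time. Solve [5] and write $v^p$ in file $p$.

**Theorem 1:** Under [1], Algorithm B gives $F(v)\le(1+\varepsilon)F^*$ in two major cycles. For fixed $n_p$ and $r$, its memory is $O(\varepsilon^{-2r}n_E(n_M+\log\Lambda)\log\Lambda)$ bits.

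**Proof:** Start from an optimal solution of [P] and apply Lemma 2 to each product in turn. This bounds the optimal value $F(\tilde v)$ of the problem held in memory. Another $n_p$ applications lead from $\tilde v$ to $v$. By [2],

$$F(v)\le(1-2\gamma)^{-2n_pr}(1+2\gamma)F^*\le\frac{F^*}{1-6n_pr\gamma}\le(1+\varepsilon)F^*.$$

A retained shipment occupies $n_M+O(\log\Lambda)$ bits, and $b^p$ occupies $O(n_E\log\Lambda)$ bits. Lemma 1 now gives the memory bound. ∎

The next section considers a memory of the size used by Algorithm A.

## 4.0 An Algorithm with Small Memory

Suppose that the costs are affine. Write $\langle x,y\rangle=\sum_e\alpha_ex_ey_e$ and $\|x\|^2=\langle x,x\rangle$. The following is the accelerated method of Auslender and Teboulle (2006), arranged by product.

**Algorithm C**

*Step 0 - Initialization.* Set $v_0=z_0=0$. For all $k$, write $\theta_k=2/(k+2)$ and $y_k=(1-\theta_k)v_k+\theta_kz_k$. Let $Y_k$ be the sum of the $y_k^p$, each rounded down to multiples of $\Lambda^{-10}$.

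*Step 1 - Major cycle $k=0,1,\dots$* For each $p$, compute

$$z_{k+1}^p\in\operatorname*{Arg\,Min}_{z\in\Omega^p}\ \ b^p\cdot z+2\langle Y_k,z\rangle+n_p\theta_k\|z-z_k^p\|^2,$$

$$v_{k+1}^p=(1-\theta_k)v_k^p+\theta_kz_{k+1}^p,$$

and add the contribution of product $p$ to $Y_{k+1}$.

Only $Y_k$ and the partial sum for $Y_{k+1}$ are kept in central memory.

**Theorem 2:** For affine costs, Algorithm C has memory $O(n_E\log\Lambda)$. It gives $F(v)\le(1+\varepsilon)F^*$ after $\lceil\sqrt{8n_p/\varepsilon}\,\rceil$ major cycles.

**Proof:** If $F^*=0$, every iterate has cost zero. Otherwise some shipment has no path of zero cost. It then places a flow of at least $1/n_E$ on an element with $b_e^p\ge1$ or $\alpha_e\ge1$, so $F^*\ge\Lambda^{-2}$.

Let $v^*$ be optimal, and put $D_k=\sum_p\|v^{*p}-z_k^p\|^2$. The function $L(u)=F(u)-\|\bar u-\bar y_k\|^2$ is affine and lies below $F$. Since $v_{k+1}-y_k=\theta_k(z_{k+1}-z_k)$,

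$$F(v_{k+1})\le(1-\theta_k)F(v_k)+\theta_k\Big[L(z_{k+1})+n_p\theta_k\sum_p\|z_{k+1}^p-z_k^p\|^2\Big].$$

By the optimality of $z_{k+1}$, the bracket is at most

$$L(v^*)+n_p\theta_k(D_k-D_{k+1})+2\langle\bar y_k-Y_k,\ \bar z_{k+1}-\bar v^*\rangle.$$

The last term is at most $2\Lambda^{-8}\Lambda^2=2\Lambda^{-6}$, and $L(v^*)\le F^*$. Subtract $F^*$, divide by $\theta_k^2$, and sum over the cycles. Since $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ for $k\ge1$, this gives

$$F(v_k)-F^*\le\frac{4n_pD_0}{(k+1)^2}+4\Lambda^{-6}.$$

Flows are nonnegative, so $D_0\le\|\bar v^*\|^2\le F^*$. At the stated value of $k$, each term is at most $\varepsilon F^*/2$. ∎

It remains to show that a memory well below that of Algorithm B allows little improvement on Algorithm C.

## 5.0 The Network Construction

Write $q=n_M$. Assume that $q$ exceeds a large absolute constant, that $q\le n_E$, and that $\varepsilon\ge q^{-1/4}$. Set

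$$\ell=2\lceil\log_2(1/\varepsilon)\rceil,\qquad K=\Big\lfloor\frac1{56\sqrt{\ell\varepsilon}}\Big\rfloor,\qquad J=2304K^2\ell\lceil\ln q\rceil.$$

Suppose for now that $K\ge2$. The network consists of $R=\lfloor n_E/q\rfloor$ disjoint copies of a *corridor*. Its width $W$ is a power of two, fixed below, and $[W]=\{1,\dots,W\}$.

We use the network of Beneš (1965). It is acyclic, with $W$ inputs, $W$ outputs, bounded degrees and $O(W\log W)$ links. Every bijection from its inputs to its outputs is realized by node-disjoint paths.

**The links.** A *level* is a set of $W$ node-disjoint links, indexed by $x\in[W]$. The corridor has $K$ consecutive stages. Stage $i$ consists of $J$ levels $(a_{ijx})_x$, $j=1,\dots,J$, followed by $J$ levels $(a'_{ijx})_x$. A Beneš network joins the heads of each level to the tails of the next. We add an origin $o$, a destination $d$, and the following links:

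- a link from $o$ to the tail of every level link, and a link from its head to $d$;
- a shortcut from the head of $a_{ijx}$ to the tail of $a'_{ijx}$;
- one direct link from $o$ to $d$.

Every pair of consecutive links is a permitted transfer. The average cost of a level link equals its total flow. The direct link has the constant cost $8\ell$, and all other costs are zero.

All nodes except $o$ and $d$ have bounded degree, and there are no transfers at $o$ or $d$. A corridor therefore has at most $c_1KJW\ln W$ links and transfers, for an absolute constant $c_1\ge1$. Let $W$ be the largest power of two with $c_1KJW\ln q\le q$.

Give the links of a corridor distinct modes, and reuse these modes in every corridor. The network then has at most $n_E$ links and transfers and at most $n_M$ modes. Since $K^2\ell\le1/\varepsilon\le q^{1/4}$, for large $q$ we have

$$W\ge\frac{c_2\,q}{K^3\ell\ln^2q},\qquad W\ge64K^2\log_2W, \qquad [6]$$

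where $c_2>0$ is an absolute constant.

**The chains.** Each corridor carries $C=\ell W$ *chains*. For every chain $\mu$, draw independent uniform permutations of $[W]$: the *labels* $\rho_{\mu1},\dots,\rho_{\mu J}$ and the *tables* $\pi_{\mu1},\dots,\pi_{\mu,K-1}$. The *pointers* of the chain are

$$u_{\mu1}=1,\qquad u_{\mu,i+1}=\pi_{\mu i}(u_{\mu i}).$$

For $u\in[W]$, let $w_{\mu u}\in\{0,1\}^{J\times W}$ be the indicator of the $J$ pairs $(j,\rho_{\mu j}(u))$.

**The shipments.** Every shipment goes from $o$ to $d$ in its own corridor. There are two kinds.

The *buffer* $(i,j,x)$ has demand $2\ell$ and two routes. One is the direct link. The other passes through $a_{ijx}$, the shortcut, and $a'_{ijx}$.

The *relay* $(\mu,i)$, for $0\le i\le K$, has demand 1.

- If $1\le i<K$, it has one route for each $u\in[W]$. This route crosses the links $a'$ of stage $i$ indicated by $w_{\mu u}$, and then the links $a$ of stage $i+1$ indicated by $w_{\mu,\pi_{\mu i}(u)}$.
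- If $i=K$, route $u$ crosses only the links $a'$ of stage $K$ indicated by $w_{\mu u}$.
- If $i=0$, there is a single route, through the links $a$ of stage 1 indicated by $w_{\mu1}$.

Between two consecutive levels, the $W$ routes of a relay induce a permutation. They can therefore be chosen to meet only at $o$ and $d$. The mode subset of a shipment consists of the modes of the links on its routes. These routes are then exactly its permitted paths.

Product 1 consists of the buffers and the relays with $i$ even. Product 2 consists of the relays with $i$ odd. Given the labels, the file of a product depends only on the tables of its own relays.

Informally, a relay that loads $a_{ijx}$ pushes some buffer flow onto the direct link. This frees $a'_{ijx}$ and attracts the next relay. The three lemmas below show that this effect persists through all $K$ stages, although $C$ chains share the links.

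Fix a feasible flow, a decomposition of it into routes, and a corridor. Let $P_{ijx}$ and $Q_{ijx}$ be the total relay flows on $a_{ijx}$ and $a'_{ijx}$. Let $z_{ijx}\in[0,2\ell]$ be the buffer flow on these two links.

**Lemma 3:** The cost of the corridor is $F_0+X$, where $F_0=16\ell KJC$ and

$$X=\sum_{i,j,x}\big[(P_{ijx}+z_{ijx}-2\ell)^2+(Q_{ijx}+z_{ijx}-2\ell)^2\big]\ \ge\ \tfrac12\sum_{i,j,x}(P_{ijx}-Q_{ijx})^2.$$

Moreover, $F^*\le(1+\varepsilon)RF_0$ with probability at least $15/16$.

**Proof:** With indices omitted, one triple contributes

$$(P+z)^2+(Q+z)^2+8\ell(2\ell-z)=(P+z-2\ell)^2+(Q+z-2\ell)^2+4\ell(P+Q)+8\ell^2.$$

Each level carries $C$ units of relay flow. The last two terms therefore sum to $8\ell KJC+8\ell^2KJW=F_0$.

For the second statement, send every relay $(\mu,i)$ with $i\ge1$ along route $u_{\mu i}$. Then $P=Q=n$, where $n$ is the number of chains with $\rho_{\mu j}(u_{\mu i})=x$. Take $z=(2\ell-n)_+$, so that the triple contributes $2(n-2\ell)_+^2$ to $X$.

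The number $n$ is binomial with mean $\ell$, so $\mathbb E\,2^n\le e^\ell$. Using $t_+^2\le2\cdot2^t$ and $(e/4)^2<1/2$, we obtain

$$\mathbb E X\le4KJW(e/4)^\ell\le4\varepsilon KJW=\frac{\varepsilon F_0}{4\ell^2}.$$

Since $\ell\ge2$, Markov's inequality for the sum over the corridors completes the proof. ∎

For each stage of a corridor, put $y_i=\sum_\mu w_{\mu,u_{\mu i}}-\ell\mathbf 1$. Call the corridor *regular* if, for all $i$, $\mu$ and $u$,

$$\big|\,y_i\cdot w_{\mu u}-J\,\mathbf 1[u=u_{\mu i}]\,\big|\le\frac J{8K}. \qquad [7]$$

**Lemma 4:** A corridor is regular with probability at least $1-2/q$.

**Proof:** The labels are permutations, so chain $\mu$ contributes exactly $J\,\mathbf 1[u=u_{\mu i}]$ to $y_i\cdot w_{\mu u}$.

Condition on all the tables and on the labels of $\mu$. The contribution of the other chains is binomial, with $(C-1)J$ trials and success probability $1/W$. Its mean is $\ell J-J/W$, and $J/W\le J/(16K)$ by [6]. By Chernoff's inequality, it deviates from its mean by more than $J/(16K)$ with probability at most

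$$2\exp\big(-J/(768K^2\ell)\big)\le2q^{-3}.$$

There are $KCW\le q^2$ triples $(i,\mu,u)$. ∎

Let $h_{\mu i}(u)$ be the flow of relay $(\mu,i)$ on route $u$. Put $H_0=C$, and $H_i=\sum_\mu h_{\mu i}(u_{\mu i})$ for $1\le i\le K$.

**Lemma 5:** In a regular corridor, every feasible flow satisfies

$$H_K/C\ge\tfrac34-8K\sqrt{\ell X/F_0}.$$

**Proof:** Regard $P_i$ and $Q_i$ as vectors indexed by $(j,x)$. Each is a sum, over the chains $\mu$, of convex combinations of the vectors $w_{\mu u}$. The total weight on the vectors $w_{\mu,u_{\mu i}}$ is $H_{i-1}$ in $P_i$ and $H_i$ in $Q_i$. By [7],

$$y_i\cdot(P_i-Q_i)\ge J(H_{i-1}-H_i)-\frac{CJ}{4K}.$$

Since $y_i\cdot\mathbf 1=0$, condition [7] also gives $y_i\cdot y_i=\sum_\mu y_i\cdot w_{\mu,u_{\mu i}}\le2CJ$. Sum over $i$, and apply the Cauchy-Schwarz inequality and Lemma 3:

$$J\big(\tfrac34C-H_K\big)\le\sqrt{2KCJ}\,\sqrt{2X}.$$

Divide by $CJ$ and use $F_0=16\ell KJC$. ∎

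Thus a nearly optimal flow reveals the last pointers of many chains. We next show that this takes many cycles.

## 6.0 Analysis of the Number of Cycles

Logarithms in entropies are natural. For a distribution $\nu$ on a finite set, $\mathrm{KL}(\nu)$ denotes its relative entropy with respect to the uniform distribution.

We need the inequality of Carlen, Lieb and Loss (2006): the permanent of a $W\times W$ matrix has absolute value at most $W!/W^{W/2}$ times the product of the Euclidean norms of its rows. The next lemma is its standard entropy form.

**Lemma 6:** If a random permutation $\pi$ of $[W]$ has law $\nu$, and $\pi(u)$ has law $\nu_u$, then $\sum_u\mathrm{KL}(\nu_u)\le2\,\mathrm{KL}(\nu)$.

**Proof:** The matrix $\varphi_{ux}=\sqrt{W\nu_u(x)}$ has rows of norm $\sqrt W$, so its permanent is at most $W!$. By Jensen's inequality,

$$\tfrac12\sum_u\mathrm{KL}(\nu_u)-\mathrm{KL}(\nu)=\mathbb E\ln\frac{\prod_u\varphi_{u,\pi(u)}}{W!\,\nu(\pi)}\le\ln\frac{\operatorname{per}\varphi}{W!}\le0.\ \ ∎$$

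Decompose the final flow of each product into routes, by a rule that depends only on its own file. Let $\eta$ be the average of $h_{\mu K}(u_{\mu K})$ over all $RC$ chains.

**Lemma 7:** A scheme with memory $S$ that performs at most $K-1$ minor cycles satisfies

$$\mathbb E\,\eta\le\frac1W+K\sqrt{\frac{S+RC\log_2W}{RCW}}.$$

**Proof:** Fix the labels and the random string. Add idle minor cycles, so that there are exactly $K-1$. Let $\Pi_t$ be the central memory after minor cycle $t$, and put

$$U_t=(u_{\mu t})_\mu,\qquad Z_t=(U_1,\Pi_1,\dots,U_t,\Pi_t).$$

Minor cycle $t$ treats the product that owns the relays of index $t-1$. Hence $(U_t,\Pi_t)$ is a function of $Z_{t-1}$ and of the tables of that product. By induction, the tables of product 1 and those of product 2 are independent given $Z_t$. The table $\pi_{\mu t}$ belongs to the product not treated in minor cycle $t$. Its law given $Z_t$ is therefore its law given $Z_{t-1}$.

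Let $\Delta_{\mu t}(u)\in[0,1]$ be the total variation distance between the uniform law and the law of $\pi_{\mu t}(u)$ given $Z_{t-1}$. Let $\delta_t$ be the distance between the uniform law and the law of $u_{\mu,t+1}$ given $Z_t$, averaged over $\mu$ and $Z_t$. By the preceding paragraph,

$$\delta_t=\operatorname{avg}_\mu\mathbb E\,\Delta_{\mu t}(u_{\mu t}),\qquad\delta_1=0.$$

The function $\Delta_{\mu t}$ is determined by $Z_{t-1}$. For $t\ge2$, replacing $u_{\mu t}$ by a uniform point thus changes this average by at most $\delta_{t-1}$. Hence

$$\delta_t\le\delta_{t-1}+\operatorname{avg}_{\mu,u}\mathbb E\,\Delta_{\mu t}(u). \qquad [8]$$

Pinsker's inequality and Lemma 6 bound these distances by a mutual information:

$$\sum_u\mathbb E\,\Delta_{\mu t}(u)^2\le I(\pi_{\mu t};Z_{t-1})\le I(\pi_{\mu t};Z_{K-1}).$$

The tables are independent, so the sum of the right side over $\mu$ and $t$ is at most the entropy of $Z_{K-1}$. That entropy is at most $K(S+RC\log_2W)$. Summing [8] and applying the Cauchy-Schwarz inequality gives

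$$\delta_{K-1}\le K\sqrt{\frac{S+RC\log_2W}{RCW}}.$$

Finally, relay $(\mu,K)$ belongs to the product that does not own $\pi_{\mu,K-1}$. Given $Z_{K-1}$, the probability vector $h_{\mu K}$ is therefore independent of $u_{\mu K}$. It follows that $\mathbb E\,\eta\le1/W+\delta_{K-1}$. ∎

**Theorem 3:** There are absolute constants $c>0$ and $q_0$ with the following property. Let $q_0\le n_M\le n_E$ and $n_M^{-1/4}\le\varepsilon\le1/2$. There is an acyclic network with at most $n_E$ links and transfers, at most $n_M$ modes, and affine costs, on which every two-product scheme of accuracy $\varepsilon$ and memory

$$S\le c\,\frac{\varepsilon^4\,n_E\,n_M}{\ln^4n_M}$$

performs at least $c/\sqrt{\varepsilon\ln(1/\varepsilon)}$ major cycles. This holds even if both products have the same costs and $\Lambda=n_E^2$.

**Proof:** If $K<2$, the claimed number of cycles is at most one for small $c$. Otherwise use the network of Section 5, whose costs and total demand are $O(\ell n_E)$.

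By [6] and the inequalities $R\ge n_E/(2q)$ and $K^8\ell\le\varepsilon^{-4}$,

$$\frac{RCW}{64K^2}=\frac{R\ell W^2}{64K^2}\ge\frac{c_2^2\,\varepsilon^4n_Eq}{128\ln^4q}\ge S$$

for small $c$. Suppose that the scheme performs at most $K-1$ minor cycles. Then Lemma 7 and [6] give

$$\mathbb E\,\eta\le\frac1W+\frac{\sqrt2}8<\frac14. \qquad [9]$$

On the other hand, Lemma 3 and the accuracy of the scheme give $F(v)\le(1+\varepsilon)^2RF_0$ with probability at least $2/3-1/16>3/5$. On this event, the average of $X/F_0$ over the corridors is at most $3\varepsilon$. Let $\beta$ be the fraction of irregular corridors. Lemma 5 and the concavity of the square root give, on the same event,

$$\eta\ge\tfrac34-\beta-8K\sqrt{3\ell\varepsilon}\ge\tfrac12-\beta.$$

By Lemma 4, $\mathbb E\,\eta\ge3/10-2/q$. For large $q$ this contradicts [9].

The scheme therefore performs at least $K/2$ major cycles. The claim follows, since $K/2\ge1/(224\sqrt{\ell\varepsilon})$ and $\ell=O(\ln(1/\varepsilon))$. ∎

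Many products can take the place of many modes, provided that their order is prescribed.

**Corollary 1:** Let $n_E\ge q_0$ and $n_E^{-1/4}\le\varepsilon\le1/2$. The cycle bound of Theorem 3 also holds for memory $S\le c\,\varepsilon^4n_E^2/\ln^4n_E$ on a network with a single mode. Here there are at most $n_E$ products, visited in a prescribed order, each with one shipment and its own costs $b^p$.

**Proof:** Take the construction with $q=n_E$ and merge all the modes. Make each shipment a product, and list those of product 1 first. On a link formerly forbidden to it, charge the product the constant cost

$$\Gamma=8\ell+2n_E\cdot(\text{total demand}).$$

At every feasible flow, a formerly permitted path has marginal cost at most $\Gamma$, and any other path has marginal cost at least $\Gamma$. Each product can thus move its flow from forbidden paths to a permitted one without increasing $F$. In particular, $F^*$ is unchanged.

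A scheme for the new problem therefore yields a two-product scheme with the same accuracy, memory and number of major cycles. ∎

## 7.0 Conclusions

For affine separable costs and a fixed number of products, decomposition by product can attain a relative error $\varepsilon$ in $O(\varepsilon^{-1/2})$ major cycles with $O(n_E)$ words. In the range of Theorem 3, additional memory improves the worst case by a factor of at most $O(\sqrt{\ln(1/\varepsilon)})$ until it reaches the order of $\varepsilon^4n_En_M/\ln^4n_M$ bits. With $\varepsilon^{-4}n_En_M$ bits, up to logarithmic factors, two cycles are enough.

These results count cycles, and a minor cycle of Algorithm B or C costs more than one of Algorithm A. The lower bound concerns the product flows, and makes no claim about estimating $F^*$ alone. It is also asymptotic, so it gives no numerical bound for a network with ten modes, such as the Brazilian network of Guélat et al. The exact power of $\varepsilon$ in the threshold remains open.
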